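\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newcommand*{\Reals}{\mathbb{R}}
\newcommand*{\vv}{\mathbf{v}}
\newcommand*{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Knots in neural networks with convex output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A rectified linear unit network with one input and hidden widths $n_1,\dots,n_l$ has at most $\prod_i(n_i+1)-1$ knots. This bound is attained by sawtooth waves, and we ask how far it can be lowered for functions that do not oscillate. The known way to build a convex function with exponentially many knots gives up a neuron in every layer. We show that the true cost of convexity is about one neuron in the whole network. A convex output has at most $n_l\prod_{i<l}(n_i+1)$ knots. For widths of at least 11, we construct convex outputs that meet this bound up to a relative error of $16/(n_{l-1}n_l)$, whatever the depth. The construction uses a layer that creates the maximum number of knots and also transmits a second function without error. Some condition on the width is necessary: convexity lowers the exponential growth rate at width 3, and leaves only polynomial growth at width 2.
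\end{abstract}

\section{Introduction}

A neural network with rectified linear units and a scalar input computes a linear spline, and the number of knots of this spline is a basic measure of what the network can express. This number can grow exponentially with the depth \citep{Montufar14,Telgarsky15}. Its maximum was found by \citet{Chen16}; see also \citet[Theorem~7]{Serra18}. If the $l$ hidden layers have widths $n_1,\dots,n_l$, then the number of knots $m$ satisfies
\begin{equation}
\label{eq:chen}
m\le N_l-1,\qquad\text{where}\quad N_i:=\prod_{j=1}^{i}(n_j+1),
\end{equation}
and equality is possible when $n_i\ge3$ for $i<l$ and $n_l\ge2$.

Chen proposed~\eqref{eq:chen} as a test that excludes architectures too small for a given target. The same paper cautions that equality requires sawtooth waves in the hidden layers, and that real data are unlikely to call for such waves. One might therefore hope for a far stronger test when the target does not oscillate. We examine this hope for convex targets, whose knots all bend the same way.

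The usual way to make a network convex is to require nonnegative weights after the first layer \citep{Amos17}. Every neuron then has a convex input and creates at most two knots, so the count is linear in the size of the network. Unconstrained weights give more convex functions \citep{Gagneux25}. In particular, the approximation of $x^2$ by \citet{Yarotsky17} is convex and has exponentially many knots. In a layered network it needs one neuron per layer to hold a running sum, which \citet{Daubechies22} call a collation channel. If the other neurons follow Chen's construction, then width $n\ge4$ and depth $l$ yield a convex function with about $n^l$ knots. We know of no better lower bound, and of no upper bound other than $(n+1)^l-1$. The ratio between the two is exponential in the depth.

There is a good reason to expect $n^l$ to be correct. We will see that a layer of width $n$ can multiply the count by only about $n$ if some convex combination-of-neurons output of that layer displays all of its knots. Nevertheless, the correct order is $(n+1)^l$. We never store the convex function in a hidden layer. We store two nonconvex functions whose maximum is convex, and take the maximum only at the end.

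To state the results, call a pair of consecutive knots an \emph{inflection} if the slope increases at one and decreases at the other.

\begin{theorem}
\label{thm:upper}
If the output of an $\Reals\to\Reals$ network has $m$ knots and $r$ inflections, then $m\le n_lN_{l-1}+r$. In particular, a convex output satisfies
\begin{equation}
\label{eq:convex}
m\le n_lN_{l-1}.
\end{equation}
\end{theorem}

Our main result is that little more can be gained.

\begin{theorem}
\label{thm:lower}
Let $l\ge3$, $n_1\ge3$, $n_i\ge11$ for $1<i<l$, and $n_l\ge2$. Some $\Reals\to\Reals$ network with these widths has a convex output with
\[
m\ge n_lN_{l-1}-15N_{l-2}-1.
\]
\end{theorem}

At constant width $n\ge11$, the maximum for convex outputs is therefore $(n-O(1/n))(n+1)^{l-1}$, uniformly in $l$. The same construction shows that a network can meet~\eqref{eq:chen} exactly without losing any information about its input: take $f(x)=x$ in the next theorem.

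\begin{theorem}
\label{thm:carry}
Let $n_1\ge3$ and $n_i\ge11$ for $1<i\le l$, and let $f$ be any linear spline with at most $n_1$ knots. Some $\Reals\to\Reals^3$ network with these widths has outputs such that $y_1$ has $N_l-1$ knots and $\max(y_2,y_3)=f$ on all of $\Reals$.
\end{theorem}

Narrow networks behave differently. Without a restriction on the output, widths 3 and 2 allow $4^l-1$ and at least $2^l-1$ knots, respectively.

\begin{theorem}
\label{thm:narrow}
A convex or monotone output has fewer than $\frac{15}{2}\,3^l$ knots if all widths are at most 3, and at most $4l^2$ knots if all widths are at most 2.
\end{theorem}

Section~\ref{sec:overview} fixes notation and prepares the first layer. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:tight} proves the other three theorems. Section~\ref{sec:example} gives a numerical instance of the new layer, and Section~\ref{sec:conclusion} lists what remains open.

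\section{Brief overview of the setting}
\label{sec:overview}

We first describe the networks and the terms used to count their knots. We then identify the splines available from a particular first layer.

\subsection{Description of the networks}

Let $\sigma(z):=\max(0,z)$. Our networks are fully connected and have no skip connections.

\begin{definition}
Put $\vv_0(x):=x$ and $V_0:=\operatorname{span}\{1,x\}$. For $i=1,\dots,l$, layer $i$ consists of \emph{neurons} $v_{ik}=\sigma(g_{ik})$ with inputs $g_{ik}\in V_{i-1}$, $k=1,\dots,n_i$. We write
\[
\vv_i:=(v_{i1},\dots,v_{in_i}),\qquad V_i:=\operatorname{span}\{1,v_{i1},\dots,v_{in_i}\}.
\]
Each \emph{output} of the network is an element of $V_l$.
\end{definition}

\subsection{Splines, knots, and jumps}

A \emph{spline} is a continuous piecewise affine function on $\Reals$ with finitely many pieces. Its \emph{jump} at a point is its right slope minus its left slope, and a \emph{knot} is a point with nonzero jump. A spline is convex exactly when it has no negative jump. If $g$ is affine near a point and changes sign there, then $\sigma(g)$ has the positive jump $|g'|$ at that point.

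The \emph{pieces} of a finite set $K\subset\Reals$ are the $|K|+1$ open intervals that make up $\Reals\setminus K$. Let $K_i$ be the set of points where some neuron of layer $i$ has a knot, with $K_0=\emptyset$. Each neuron of layer $i$ has at most one knot in each piece of $K_{i-1}$. Hence $|K_i|+1\le N_i$, which is the proof of~\eqref{eq:chen}.

\begin{definition}
A spline $s$ \emph{alternates on} $K$ if its knots lie in $K$ and it changes sign inside every piece of $K$. A triple of splines $(s,P,Q)$ is \emph{admissible for} $K$ if $s$ alternates on $K$, the knots of $P$ and $Q$ lie in $K$, and $P(x)\ne Q(x)$ for all $x\notin K$.
\end{definition}

A spline that alternates on $K$ has a strict local extremum, and so a knot, at every point of $K$. In an admissible triple, $s$ is the sawtooth wave and $\max(P,Q)$ is the function being transmitted.

\subsection{Forward- and backward-facing units in the first layer}

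Following \citet{Chen16}, we say that $\sigma(x-\theta)$ faces forward and that $\sigma(\theta-x)$ faces backward. As in that paper, the first layer uses both kinds.

\begin{lemma}
\label{lem:first}
Let $n_1\ge3$, and let $f$ be a spline with at most $n_1$ knots. There is a first layer with $|K_1|=n_1$ and a triple $(s,P,Q)$ in $V_1$, admissible for $K_1$, such that $\max(P,Q)=f$.
\end{lemma}

\begin{proof}
Write $n=n_1$, and choose points $x_1<\dots<x_n$ that include the knots of $f$. Use the neurons $\sigma(x-x_1)$, $\sigma(x-x_2)$, and $\sigma(x_k-x)$ for $k\ge3$. For a spline $g$ with knots among these points and successive slopes $\mu_0,\dots,\mu_n$, put $\Lambda(g):=\mu_0-\mu_2+\mu_n$. Such splines form a space of dimension $n+2$. The nonzero functional $\Lambda$ vanishes on $V_1$, which has dimension $n+1$. Thus $V_1=\ker\Lambda$.

Let $s(x_k)=(-1)^k$, so that $\mu_2<0$. Give $s$ the outer slopes $\mu_n=(-1)^{n+1}|\mu_2|/2$ and $\mu_0=\mu_2-\mu_n<0$. Then $s$ alternates on $K_1$ and lies in $V_1$.

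Let $\lambda:=\Lambda(f)$, and set $P:=f-e_1$ and $Q:=f-e_2$, where
\[
(e_1,e_2):=
\begin{cases}
\lambda\,\bigl(\min\{\sigma(x_3-x),\,x_3-x_2\},\ \sigma(x-x_3)\bigr), & \lambda>0,\\
(0,1), & \lambda=0,\\
|\lambda|\,\bigl(\sigma(x_2-x),\ \min\{\sigma(x-x_2),\,x_3-x_2\}\bigr), & \lambda<0.
\end{cases}
\]
In each case $\Lambda(e_1)=\Lambda(e_2)=\lambda$, so $P,Q\in V_1$. Also $\min(e_1,e_2)=0$, and $e_1\ne e_2$ outside $K_1$.
\end{proof}

\section{Upper bound for convex outputs}
\label{sec:upper}

\citet{Gagneux25} observed that, in a convex network, a last-layer neuron must have a nonnegative output weight if there is a point at which it alone switches. We combine this observation with a look at the slopes at both ends of a piece. The outcome is that the neurons of the last layer can rarely all create knots in the same piece.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $n=n_l$ and $K=K_{l-1}$, and let the output be $f=b+\sum_{k=1}^n a_k\sigma(g_k)$. We prove the slightly stronger inequality
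\begin{equation}
\label{eq:refined}
m\le n(|K|+1)+r.
\end{equation}
Call a piece of $K$ \emph{full} if it contains $n$ knots of $f$. On a full piece, the $g_k$ change sign at $n$ distinct points, and the jumps of $f$ are $a_k|g_k'|\ne0$. Let $\varphi$ be the number of full pieces, and let $\psi$ be the number of points of $K$ that are not knots of $f$. Then
\[
m\le(|K|-\psi)+(n-1)(|K|+1)+\varphi=n(|K|+1)+\varphi-\psi-1.
\]
It suffices to show that $\varphi-1\le\psi+r$. We may assume $\varphi\ge1$, so that no $a_k$ is zero.

If the $a_k$ have both signs, then each full piece contains an inflection, and $\varphi\le r$.

Otherwise, replacing $f$ by $-f$ if necessary, assume that all $a_k$ are positive. Any $g_k$ that is positive at the left end of a full piece is decreasing on that piece, since it has a root further on. Hence the slope of $f$ is nonpositive at the left end of a full piece. Likewise, it is nonnegative at the right end. If $I<J$ are successive full pieces, the jumps of $f$ in $[\sup I,\inf J]$ therefore have a nonpositive sum. Either one of these jumps is negative, or all of them vanish. In the first case there is an inflection between the last knot in $I$ and the first knot in $J$. In the second case $\sup I\in K$ is not a knot. Summing over the $\varphi-1$ pairs $(I,J)$ gives $\varphi-1\le r+\psi$.
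\end{proof}

\begin{remark}
Suppose that every layer has width $n$, and that every $V_i$ contains a convex function whose knot set is $K_i$. This is the situation with a collation channel that holds a convex running sum. Applying~\eqref{eq:refined} to each layer gives
\begin{equation}
\label{eq:barrier}
|K_l|\le n+n^2+\dots+n^l.
\end{equation}
Constructions of this kind cannot exceed the growth rate $n$.
\end{remark}

\begin{remark}
The maximum in Theorem~\ref{thm:carry} cannot be replaced by a single output. Suppose that $|K_l|=N_l-1$ and $N_{l-1}\ge3$. Then the $g_k$ change sign at distinct points in every piece of $K_{l-1}$. A convex output has all $a_k\ge0$, so its slope goes from nonpositive to nonnegative across every piece. Its slope must then vanish throughout the second piece, and all $a_k$ are zero. Thus the only convex outputs of such a network are the constants. In particular, $x$ is not an output.
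\end{remark}

\section{Near-tightness of the upper bound}
\label{sec:tight}

By the last remark, a layer that creates every possible knot must corrupt a convex signal somewhere. We therefore keep two copies, $P$ and $Q$. At each point one copy is correct, and the other is no larger. Copies that fail on disjoint sets are also used in approximation theory, where \citet{Lu21} take the median of three parallel networks. Here the copies must be repaired in every layer, and no neuron can be set aside either to hold them or to repair them.

As the sawtooth wave rises, one group of six neurons overwrites the first copy with the old value of the second. Another group overwrites the second with the old value of the first. The sign of $Q-P$ decides which group acts first, so that the incorrect copy is always the first to be overwritten:
\[
(P,Q)\to(Q,Q)\to(Q,P)\quad\text{if }P<Q,\qquad
(P,Q)\to(P,P)\to(Q,P)\quad\text{if }P>Q.
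\]
The same neurons must produce a new sawtooth wave in both orders. Lemma~\ref{lem:layer} builds this layer as a function of three independent variables $(\tau,P,Q)$, and Lemma~\ref{lem:step} inserts it into a network.

\begin{lemma}
\label{lem:layer}
Let $h\ge5$ and $n\ge2h+1$ be integers, and let $F$ be a nonempty compact subset of $\{(P,Q)\in\Reals^2:P\ne Q\}$. There exist $n$ neurons $u_k=\sigma(\pm(\tau-\theta_k))$, whose \emph{thresholds} $\theta_k$ are affine functions of $(P,Q)$, four functions $S,R,P^+,Q^+$ in the span of $1$ and these neurons, and a number $T$ with the following properties.
\begin{enumerate}
\item[(a)] For every $(P,Q)\in\Reals^2$, the triple $(P^+,Q^+,R)$ equals $(P,Q,0)$ when $\tau$ is below all thresholds, and equals $(Q,P,0)$ when $\tau$ is above all thresholds.
\item[(b)] For $(P,Q)\in F$, the thresholds are distinct and lie in $(-T,T)$. The function $S$ is positive for $\tau\le-T$, has sign $(-1)^\nu$ at the $\nu$th smallest threshold, and has sign $(-1)^{n+1}$ for $\tau\ge T$.
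\item[(c)] For $(P,Q)\in F$ and all $\tau$, we have $\max(P^+,Q^+)=\max(P,Q)$. If $h=5$, then $P^+=Q^+$ only at a threshold.
\item[(d)] For $(P,Q)\in F$ and all $\tau$, we have $R\cdot(Q^+-P^+)=0$. The function $R$ has sign $(-1)^\nu$ at the $\nu$th smallest threshold for $7\le\nu\le2h-5$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $n=2h+1$. Index the neurons by $k=-h,\dots,h$, and put $D:=Q-P$. For a small $\eps>0$, set $\theta_k:=kD$, with four exceptions:
\begin{align*}
\theta_{-h}&:=-hD-\eps P, & \theta_{1-h}&:=(1-h)D+\eps Q/3,\\
\theta_{h}&:=hD-\eps Q, & \theta_{h-1}&:=(h-1)D+\eps P/3.
\end{align*}
The remaining data depend on $j=h-|k|$ as follows.
\[
\begin{array}{c|ccccccc}
j & 0&1&2&3&4&5&\ge6\\ \hline
\text{sign in }u_k & -&+&+&-&-&+&+\\
a_j & 1&3&-4&-4&3&1&\\
Z(k) & 0&1&-2&1&-1&1&(-1)^{j+1}\\
Y(k) & 0&0&0&0&0&0&(-1)^{j+1}
\end{array}
\]
Let $B$ be the set of $k$ for which $u_k$ faces backward, that is, $j\in\{0,3,4\}$. Extend $Z$ and $Y$ by linear interpolation, and by zero outside $[-h,h]$. Denote their jumps at $k$ by $c_k$ and $c_k^*$, respectively. Let $d:=\min_F|D|$ and $\kappa:=d/(8h\max_F|D|)$, and define
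\begin{align*}
P^+&:=-\frac1\eps\sum_{j=0}^5a_ju_{j-h}, &
S&:=\sum_kc_ku_k-\frac d2+\kappa\,(u_{-h}+u_0+u_h),\\
Q^+&:=-\frac1\eps\sum_{j=0}^5a_ju_{h-j}, &
R&:=\sum_kc_k^*u_k.
\end{align*}

\emph{Property (a).} The sums $\sum a_j$ and $\sum ja_j$ vanish over $j\in\{0,3,4\}$, and also over $j\in\{1,2,5\}$. If $\tau$ is at most all six thresholds occurring in $P^+$, only the backward units contribute. If $\tau$ is at least all six, only the forward units contribute. In these two cases we get, respectively,
\begin{equation}
\label{eq:ends}
P^+=-\frac1\eps\sum_{j=0,3,4}a_j(\theta_{j-h}-\tau)=P,
\qquad
P^+=-\frac1\eps\sum_{j=1,2,5}a_j(\tau-\theta_{j-h})=Q.
\end{equation}
In the same way, $Q^+$ equals $Q$ below its own six thresholds and $P$ above them. The function $R$ involves only neurons with $j\ge5$, for which $u_k=\sigma(\tau-kD)$. It vanishes below all thresholds. It also vanishes above them, because $\sum c_k^*=\sum kc_k^*=0$ for the compactly supported spline $Y$.

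\emph{Reductions.} Exchanging $P$ and $Q$ exchanges $u_k$ with $u_{-k}$ and $P^+$ with $Q^+$, and fixes $S$ and $R$. We may enlarge $F$ to be symmetric under this exchange without changing $d$ or $\kappa$. It is then enough to prove (b)--(d) for $D>0$. For small $\eps$ we have $\theta_{-h}<\dots<\theta_h$, so $\theta_k$ has rank $\nu=k+h+1$, and $(-1)^\nu=(-1)^{j+1}$. The value of any neuron at any threshold differs by $O(\eps)$ from its value for $\eps=0$, uniformly on $F$.

Let $\Phi$ be a compactly supported spline with jumps $\phi_k$ at $k=-h,\dots,h$ and no other knots, so that $\Phi(t)=\sum_k\phi_k\sigma(t-k)$. Since $\sigma(-z)=\sigma(z)-z$, for $\eps=0$ we have
\begin{equation}
\label{eq:profile}
\sum_k\phi_ku_k=D\,\Phi(\tau/D)\qquad\text{provided that}\qquad\sum_{k\in B}\phi_k=\sum_{k\in B}k\phi_k=0.
\end{equation}

\emph{Property (b).} The jumps of $Z$ at $j=0,3,4$ are $1,-5,4$. They sum to zero, and $Z$ is even, so~\eqref{eq:profile} applies to $Z$. For $\eps=0$ and $\tau=kD$, we have $0\le u_{-h}+u_0+u_h\le2hD$, and hence
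\[
DZ(k)-\frac d2\le S\le DZ(k)-\frac d4.
\]
Now $Z(k)=1$ for odd $j$, and $Z(k)\le0$ for even $j$. Thus $S$ has sign $(-1)^{j+1}$ at $\theta_k$, with absolute value at least $d/4$. The coefficients of $S$ do not depend on $\eps$, so these signs persist for small $\eps$.

Below all thresholds, $S$ equals $-2\kappa\tau$ plus an affine function of $(P,Q)$. Above them, it equals $\kappa\tau$ plus such a function. Since $F$ is compact and $n+1$ is even, every large enough $T$ satisfies (b).

\emph{Property (c).} The compactly supported spline with jumps $a_0,\dots,a_5$ at six consecutive integers takes the values $0,1,5,5,1,0$ there. Equation~\eqref{eq:profile} applies to the sums defining both $P^+$ and $Q^+$. Each of these functions is therefore at most $-d/\eps+O(1)$ at the middle four of its six thresholds. For small $\eps$ this is less than $Q$. Together with~\eqref{eq:ends} and $P<Q$, linear interpolation gives
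\begin{align*}
P^+&<Q\quad\text{for }\tau<\theta_{5-h}, & P^+&=Q\quad\text{for }\tau\ge\theta_{5-h},\\
Q^+&=Q\quad\text{for }\tau\le\theta_{h-5}, & Q^+&<Q\quad\text{for }\tau>\theta_{h-5}.
\end{align*}
Since $\theta_{5-h}\le\theta_{h-5}$, the maximum is always $Q$. The two functions agree exactly on $[\theta_{5-h},\theta_{h-5}]$, which is the single point $\theta_0$ if $h=5$.

\emph{Property (d).} The neurons in $R$ face forward and do not depend on $\eps$. Thus $R=DY(\tau/D)$ exactly. It vanishes outside $[\theta_{5-h},\theta_{h-5}]$. It has sign $(-1)^\nu$ at the thresholds with $j\ge6$, which are those with $7\le\nu\le2h-5$.

\emph{Larger $n$.} Add the remaining neurons one at a time. Let $\mu\ne0$ be the current slope of $S$ above all thresholds; it does not depend on $(P,Q)$. Add the neuron $\sigma(\tau-T)$, and subtract $2\mu\sigma(\tau-T)$ from $S$. The new threshold is the largest, and $S$ has the required sign there. The final slope becomes $-\mu$, so (b) holds again with a larger $T$. The functions $P^+$, $Q^+$ and $R$ are unchanged.
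\end{proof}

\begin{lemma}
\label{lem:step}
Let $(s,P,Q)$ be a triple in $V_{i-1}$ that is admissible for $K_{i-1}$. Let $h\ge5$ and $n_i\ge2h+1$. Layer $i$ can be chosen so that its $n_i$ inputs change sign at $n_i$ distinct points in every piece of $K_{i-1}$, and $K_i$ consists of these points and $K_{i-1}$. Moreover, $V_i$ then contains functions $\tilde s,\tilde R,\tilde P,\tilde Q$ with the following properties.
\begin{enumerate}
\item[(i)] The function $\tilde s$ alternates on $K_i$. If $h=5$, then $(\tilde s,\tilde P,\tilde Q)$ is admissible for $K_i$.
\item[(ii)] We have $\max(\tilde P,\tilde Q)=\max(P,Q)$ on $\Reals$, and $\{\tilde P(x),\tilde Q(x)\}=\{P(x),Q(x)\}$ outside a compact set.
\item[(iii)] We have $\tilde R\cdot(\tilde Q-\tilde P)=0$ on $\Reals$, and $\tilde R$ changes sign inside at least $(2h-12)(|K_{i-1}|+1)$ pieces of $K_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
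In each piece $I$ of $K_{i-1}$, choose a compact interval $U_I$ with the root of $s$ in its interior. Let $F$ be the image of $\bigcup_IU_I$ under $(P,Q)$. It is compact, and $P\ne Q$ on it by admissibility. Take the layer of Lemma~\ref{lem:layer} with $n=n_i$, and substitute
\[
(\tau,P,Q)=(Ms(x),P(x),Q(x)),
\]
where $M>0$ is so large that $|Ms|>T$ at both ends of every $U_I$. This turns $S,R,P^+,Q^+$ into functions $\tilde s,\tilde R,\tilde P,\tilde Q\in V_i$.

Fix $I$. Each function $z_k:=Ms-\theta_k(P,Q)$ is affine on the closure of $I$, and has the sign of $s$ at both ends of $U_I$. It therefore has exactly one root in that closure, and the root is interior to $U_I$. The thresholds are distinct throughout $U_I$, so their order is constant there. Consequently, if we cross $U_I$ in the direction of increasing $s$, we meet $n_i$ distinct roots, and at the $\nu$th of them $\tau$ equals the $\nu$th smallest threshold.

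By (b), the signs of $\tilde s$ alternate along the sequence formed by one end of $U_I$, the $n_i$ roots, and the other end. Thus $\tilde s$ alternates on the union of $K_{i-1}$ and all the roots. Every point of this union is a knot of $\tilde s$, and no neuron has any other knot, so the union is $K_i$. By (d), $\tilde R$ changes sign between the $\nu$th and the $(\nu+1)$st root in $I$ for $7\le\nu\le2h-6$.

The remaining claims are pointwise. On $\bigcup_IU_I$ they follow from (c) and (d). Elsewhere all $z_k$ have the same sign, so they follow from (a) and the admissibility of $(s,P,Q)$.
\end{proof}

We can now assemble the networks.

\begin{proof}[Proof of Theorem~\ref{thm:carry}]
Start from Lemma~\ref{lem:first}, and apply Lemma~\ref{lem:step} with $h=5$ in layers $2,\dots,l$. Layer $i$ multiplies the number of pieces by $n_i+1$ and preserves $\max(P,Q)$. Take the final triple as $(y_1,y_2,y_3)$.
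\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $i=1,\dots,l-1$ we construct layer $i$ and functions $s,P,Q\in V_i$ such that
\begin{itemize}
\item $|K_i|=N_i-1$, and $s$ alternates on $K_i$;
\item $P$ and $Q$ are bounded below;
\item $A:=\max(P,Q)$ has a positive jump at every point of $K_i$, and no other knots.
\end{itemize}
For $i\le l-2$, the triple will also be admissible. For $i=1$, use a layer and a function $s$ from Lemma~\ref{lem:first}, and take $P:=\sum_kv_{1k}$ and $Q:=P-1$.

For $2\le i\le l-1$, apply Lemma~\ref{lem:step}, with $h=5$ if $i<l-1$ and $h=\lfloor(n_{l-1}-1)/2\rfloor$ if $i=l-1$. The function $C:=\sum_kv_{ik}$ is nonnegative and has a positive jump at every point of $K_i\setminus K_{i-1}$. For small $\gamma>0$, the function $A+\gamma C$ has positive jumps at these points, and still has positive jumps at the finitely many points of $K_{i-1}$. The new triple
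\[
(\tilde s,\ \tilde P+\gamma C,\ \tilde Q+\gamma C)
\]
therefore has all the required properties.

At the end of this induction, let $R\in V_{l-1}$ be the function $\tilde R$ from the last step. Adding $\gamma C$ to both copies did not change their difference, so $R\cdot(Q-P)=0$. Since $2h\ge n_{l-1}-2$, the number of pieces of $K_{l-1}$ in which $R$ changes sign is at least
\[
(n_{l-1}-14)N_{l-2}=N_{l-1}-15N_{l-2}.
\]

Choose distinct numbers $t_3,\dots,t_{n_l}$ so close to zero that every $s-t_k$ alternates on $K_{l-1}$. Choose them also to differ from the finitely many values that $s$ takes at those sign changes of $R$. Take $\beta$ with $P+\beta>0$ on $\Reals$. For $\eta>0$, the last layer computes
\[
f:=\sigma(P+\beta)-\beta+\sigma(Q-P+\eta R)+\eta\sum_{k=3}^{n_l}\sigma(s-t_k).
\]
At every point, one of $Q-P$ and $R$ is zero. Hence $\sigma(Q-P+\eta R)=\sigma(Q-P)+\eta\sigma(R)$, and
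\[
f=A+\eta\Bigl(\sigma(R)+\sum_{k=3}^{n_l}\sigma(s-t_k)\Bigr).
\]
For small $\eta$, the jumps of $f$ on $K_{l-1}$ are all positive. Inside the pieces of $K_{l-1}$, the function $f$ has a positive jump at each sign change of $R$ or of some $s-t_k$, and no other knots. Thus $f$ is convex, and
\[
m\ge(N_{l-1}-1)+(N_{l-1}-15N_{l-2})+(n_l-2)N_{l-1}=n_lN_{l-1}-15N_{l-2}-1.\qedhere
\]
\end{proof}

\begin{remark}
For $l=2$, $n_1\ge3$ and $n_2\ge2$, the function $A$ itself lies in $V_1$. One neuron then passes $A$, the others take inputs $s-t_k$, and we obtain $n_2N_1-1$ knots. For $l=1$, the bound~\eqref{eq:convex} is attained.
\end{remark}

\begin{remark}
If $n_l\ge3$, the output in Theorem~\ref{thm:lower} can also be made strictly increasing, at the cost of $N_{l-1}$ knots. Start the induction by applying Lemma~\ref{lem:first} to a convex spline with $n_1$ knots and positive slopes, and pass $P$ through the last layer as $\sigma(P)-\sigma(-P)$. Small enough choices of $\gamma$ and $\eta$ keep all slopes positive.
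\end{remark}

We finish by showing that no such construction exists at widths 2 and 3. The obstacle is that many pieces have at most one active neuron, and all of these are mapped onto the same few coordinate axes.

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
Add zero neurons so that all layers have the same width $w\in\{2,3\}$. We cover the curve $\vv_i(\Reals)$ by $E_i$ closed line segments, which may be unbounded or degenerate. We start with $E_0=1$.

Given a segment of the cover at layer $i$, cut it wherever an input of layer $i+1$ changes sign. That layer is affine on each part. Parts on which at most one neuron is positive are mapped into the $w$ coordinate axes. If $w=2$, there is at most one other part, because the set on which both inputs are positive is convex. If $w=3$, there are at most three other parts. Indeed, when there are four parts in all, every input changes sign, so the sets of positive neurons on the two end parts are complementary. We can therefore take $E_{i+1}\le E_i+2$ for $w=2$, and $E_{i+1}\le3E_i+3$ for $w=3$. This gives $E_i\le2i+1$ and $E_i\le(5\cdot3^i-3)/2$, respectively.

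Now let $x\in K_{i+1}\setminus K_i$. Near $x$, the map $\vv_i$ is affine, and some input $g\circ\vv_i$ of layer $i+1$ changes sign at $x$, where $g$ is affine. One of the finitely many covering segments contains $\vv_i(x')$ for a sequence of points $x'\ne x$ tending to $x$. This segment contains $\vv_i(x)$, and $g$ is not constant on it. Hence $\vv_i(x)$ is the unique zero of $g$ on the segment. There are at most $wE_i$ such zeros. Since $\vv_{i+1}$ is a function of $\vv_i$,
\[
|\vv_{i+1}(K_{i+1})|\le|\vv_i(K_i)|+wE_i.
\]
It follows that an output takes at most $w\sum_{i<l}E_i$ distinct values at its knots.

A convex or monotone function that takes the same value at three points is constant between them. Thus at most two of its knots share a value, and $m\le2w\sum_{i<l}E_i$. This is at most $4l^2$ for $w=2$, and less than $\frac{15}{2}3^l$ for $w=3$.
\end{proof}

\section{Example construction}
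\label{sec:example}

We illustrate Lemma~\ref{lem:layer} with $h=5$, $n=11$, $F=\{(0,3),(3,0)\}$ and $\eps=1/10$. Here $d=3$ and $\kappa=1/40$. The neurons $k=\pm1,\pm2,\pm5$ face backward, and
\[
(c_{-5},\dots,c_5)=(1,-4,6,-5,4,-4,4,-5,6,-4,1).
\]
For $(P,Q)=(0,3)$, the values at the thresholds are as follows, with $S$ rounded to one decimal.
\[
\small
\begin{array}{c|rrrrrrrrrrr}
k&-5&-4&-3&-2&-1&0&1&2&3&4&5\\ \hline
\theta_k&-15&-11.9&-9&-6&-3&0&3&6&9&12&14.7\\
S&-1.1&2.0&-6.8&2.1&-4.0&2.0&-4.0&2.0&-7.0&2.0&-0.7\\
P^+&0&-31&-147&-147&-27&3&3&3&3&3&3\\
Q^+&3&3&3&3&3&3&-27&-147&-147&-27&0
\end{array}
\]
The function $S$ tends to $+\infty$ in both directions, so it has the full twelve roots. The correct value $3$ is held by $Q^+$ while $P^+$ is overwritten, and by $P^+$ afterwards. For $(P,Q)=(3,0)$, the neurons switch in the opposite order. The row of indices is reversed, the last two rows are exchanged, and the rows for $\theta_k$ and $S$ stay as they are.

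For a sense of scale, take 100 layers of width 20. The convex function of Theorem~\ref{thm:lower} has more than 96\% of the knots allowed by~\eqref{eq:convex}. This is over 100 times the limit~\eqref{eq:barrier} for constructions that keep a convex running sum in every layer.

\section{Conclusion}
\label{sec:conclusion}

Convexity of the target improves the bound of \citet{Chen16} by replacing the last factor $n_l+1$ with $n_l$. For widths of at least 11, Theorem~\ref{thm:lower} shows that any further improvement has relative size at most $16/(n_{l-1}n_l)$. In particular, the gain does not grow with the depth. All hidden layers but the last can create the maximum number of knots, and every one of those knots can appear in an output that has no inflection.

We have not determined the exact maximum, which lies in a range of length $15N_{l-2}+1$. Nor do we know the least width $n$ at which convex outputs have growth rate $n+1$; among widths $n\ge2$, it lies between 4 and 11. Finally, our results concern the number of knots and not their spacing. The knots we construct lie in tight clusters, so they do not give a better approximation of a smooth function such as $x^2$. It would be interesting to know how much of the gain from $n^l$ to $(n+1)^l$ remains when the knots must be spread evenly.

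\end{document}
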